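\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem,algorithm,natbib}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{cond}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Pn}{\mathbb{P}}
\newcommand{\Vt}{V_{\mathrm{tgt}}}
\newcommand{\Ve}{V_{\mathrm{eff}}}
\newcommand{\Dt}{D^{\mathrm{tgt}}}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}

\title{Efficient fusion for the average treatment effect under exponential tilts\\ with nearly as many parameters as observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

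\begin{document}
\maketitle

\begin{abstract}
Multi-site studies can relax exchangeability by modeling each source's outcome distribution as an exponential tilt of the target's, and can guard against misspecification by overparameterizing the tilt. We determine, up to one logarithmic factor, how far this can be taken. Let $n$ be the sample size and $p$ the number of parameters describing the outcome and covariate shifts. We assume a fixed number of sites, a known bound on the density ratios, leverage of order $p$, and the usual conditions for the target-only estimator. When $p=o(n/\log^2n)$, we construct an asymptotically normal estimator of the target average treatment effect whose variance is at most the semiparametric efficiency bound. It needs neither sparsity nor Gaussian covariates. When $p\gg n/\log n$, we exhibit a model in which the efficiency bound promises an arbitrarily large gain, yet no estimator improves on the target-only minimax risk. Our main tool converts logistic regression data into a random vector whose law is, up to a total variation error smaller than every power of $1/n$, Gaussian with known covariance and centered at the true coefficient. Under the same boundedness and leverage conditions, it also gives efficient inference for any contrast in a logistic regression with $o(n/\log^2n)$ covariates.
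\end{abstract}

\section{Introduction}

Research networks borrow data from source sites to sharpen causal estimates for a target population. Doing so requires a model for how the sites differ, and investigators seldom know that model well. A small model risks bias. A large model is safer, but its parameters have to be estimated from the same data.

Building on density ratio models \citep{qin1998}, \citet{li2025} developed efficiency theory for sources whose conditional outcome distributions differ from the target's by a parametric weight function. \citet{liduan2024} turned it into a federated estimator of the average treatment effect, ECO-ATE. They suggest that a site unsure of its weight function overparameterize it, because the efficiency bound of the larger model still does not exceed the target-only variance. Their analysis keeps the dimension $p$ fixed. A dense $p$-dimensional parameter is estimated at rate $(p/n)^{1/2}$, which meets their sufficient $n^{-1/4}$ rate only when $p=o(n^{1/2})$. This leaves open how large the model can be before the promised gain is out of reach of every estimator.

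A tilt model is a logistic regression of site membership on the data, so this question runs into a known obstacle. Classical likelihood theory needs $p^2/n\to0$, up to logarithms \citep{portnoy1988,he2000}. The jackknife extends inference for general estimating equations to $p$ of order about $n^{2/3}$ \citep{lin2024}. Results for $p$ proportional to $n$ rely on Gaussian or Gaussian-like covariates \citep{sur2019,chen2024}, whereas tilt bases consist of products of outcomes, treatments and stratum indicators. Higher-order bias corrections go further under additional structure. Examples are a fully parametric model with bounds on the derivatives of the functional \citep{koltchinskii2022}, and nuisance parameters that come in blocks of bounded size \citep{bonhomme2024}; see also \citet{robins2008} and \citet{bonhomme2026}. We know of no earlier result that gives efficiency near $p=n$ when only the leverage of the basis is controlled.

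In this work, we show that the limit of overparameterization lies between $n/\log^2n$ and $n/\log n$. We consider exponential tilts, a fixed number of sites, bounded density ratios, leverage of order $p$, and a target site that can estimate its own effect at the root-$n$ rate. Covariates may be discrete, or continuous with a sufficiently smooth shift. If $p=o(n/\log^2n)$, the whole gain promised by the efficiency bound is attainable for every such basis. If $p\gg n/\log n$, there is a basis for which none of it is attainable uniformly. We do not close the remaining factor of $\log n$.

The construction does not expand the bias of a preliminary estimator. It produces a preliminary estimator whose entire distribution is known up to its center, so that density ratios can be estimated without bias. Several ingredients have precedents. Random walks driven by logistic responses, with explicit stationary laws, appear in dose finding \citep{durham1995} and in rating systems \citep{brinkhuis2019,bolsinova2022}. Splitting a Gaussian vector with auxiliary noise is used in selective inference \citep{rasines2023}. Transforming one model into another in total variation is studied by \citet{lou2024}. The correction of an exponential for Gaussian error is that of \citet{nakamura1990}, and our lower bound uses moment-matching priors \citep{cai2011,wu2016}. The new step is a batch update that preserves a $p$-dimensional Gaussian law and forgets its starting point at a dimension-free geometric rate.

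\section{Problem Setup}\label{sec:setup}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2(P)$ norm, $\Pn_n$ for the empirical mean, $\TV$ for total variation distance, and $\one$ for the vector of ones in $\R^k$. Let $e_1,\dots,e_k$ be the unit vectors of $\R^k$ and $e_0=0$. For $t\in\R^k$, put
\[
r_s(t)=\frac{\exp(e_s^\top t)}{\sum_{j=0}^k\exp(e_j^\top t)},\qquad r=(r_1,\dots,r_k)^\top,\qquad \Omega=\mathrm{diag}(r)-rr^\top .
\]
The maps $r$ and $\Omega$ are bounded and Lipschitz, and $\Omega$ is uniformly positive definite on bounded sets.

We observe $n$ independent copies of $(Z,S)\sim P$. Here $Z=(X,A,Y)$ collects covariates, a binary treatment and an outcome, and $U=(X,A)$. The site is $S\in\{0,\dots,k\}$, with $S=0$ the target and $\varpi=P(S=0)$. Let $\mu(a,x)=E[Y\mid a,x,S=0]$ and $\pi(a,x)=P(A=a\mid x,S=0)$. Under the usual causal assumptions, the target average treatment effect is $\phi=E[f(Z)\mid S=0]$, where
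\[
f(Z)=\mu(1,X)-\mu(0,X)+\frac{2A-1}{\pi(A,X)}\{Y-\mu(A,X)\}.
\]
Put $F=(f-\phi)/\varpi$. The target-only estimator has influence function $\Dt=\ind(S=0)F$ and variance $\Vt=\|\Dt\|^2$.

The exponential tilt model of \citet{liduan2024} leaves the law of $(U,S)$ and the target outcome law free, and assumes that
\begin{equation}\label{eq:model}
p(y\mid u,S=s)=\frac{\exp\{\beta_s^\top\xi_s(z)\}}{W_s(u)}\,p(y\mid u,S=0),\qquad s=1,\dots,k,
\end{equation}
with known bases $\xi_s$ and normalizers $W_s$. By Bayes' rule, this says exactly that
\[
P(S=s\mid z)=r_s\{\theta(z)\},\qquad \theta_s(z)=\alpha_s(u)+\beta_s^\top\xi_s(z),
\]
with the functions $\alpha_s$ and the law of $Z$ unrestricted. Written without an argument, $r$ and $\Omega$ are evaluated at $\theta(Z)$.

The analyst chooses a \emph{dictionary} $\Xi(z)$. This is a block-diagonal $k\times p$ matrix whose $s$th row $\Xi_s(z)$ lists $\xi_s(z)$ together with finitely many functions of $u$ that represent $\alpha_s$. Thus $p$ counts the parameters for both outcome and covariate shifts. The law $P$ and the dictionary may change with $n$, while $k$ is fixed.

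Let $\gamma$ minimize $E[(F\one-\Xi\gamma)^\top\Omega(F\one-\Xi\gamma)]$, and define
\begin{equation}\label{eq:D}
h=F\one-\Xi\gamma,\qquad D=\Dt+h^\top(e_S-r)=r_0F-(\Xi\gamma)^\top(e_S-r),\qquad V=\|D\|^2 .
\end{equation}
Then $D$ is the projection of $\Dt$ onto the sum of the mean-zero functions of $Z$ and the span of the scores $\Xi^\top(e_S-r)$. This space lies in the tangent space of model \eqref{eq:model}. Writing $\Ve$ for the semiparametric efficiency bound in that model, we therefore have
\begin{equation}\label{eq:order}
V\le \Ve\le \Vt .
\end{equation}
The two spaces coincide, and $V=\Ve$, when $U$ takes finitely many values and each row of $\Xi$ contains all their indicators.

\section{Efficient learning algorithm}\label{sec:methods}

\subsection{Overview}

Put $g=h-(r^\top h)\one$. Checking the cases $S=0$ and $S\neq0$ separately gives
\begin{equation}\label{eq:linear}
D=\ind(S=0)F+g^\top\{e_S-\ind(S=0)e^{\theta}\},
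\end{equation}
where the exponential is taken coordinatewise. The term in braces has conditional mean zero given $Z$, and it is linear in $e^\theta$. An unbiased estimate of $e^{\theta(z)}$ therefore gives an augmentation with mean zero, whatever independent estimate of $g$ is used. If $\theta=\Xi\beta$ and we had a vector $b\sim N(\beta,H^{-1})$ with $H$ known, then
\begin{equation}\label{eq:w}
\hat w_s(z)=\exp\{\Xi_s(z)b-\tfrac12\Xi_s(z)H^{-1}\Xi_s(z)^\top\}
\end{equation}
would be such an estimate. The first step produces this vector, and the second carries out the fusion.

\subsection{Sites produce a Gaussian estimate of the shifts}

Let $B$ be a known bound on $|\Xi\beta|$, and write $\Xi_i=\Xi(Z_i)$. For $t\in\R^k$, let $\varrho(t)$ be $t$ minus its projection onto the ball of radius $B+1$.

\begin{algorithm}[H]
\caption{Gaussian estimate of the shift parameter}\label{alg:gauss}
\textbf{Input:} disjoint batches $I_1,\dots,I_T$ and a positive definite matrix $H$. Let $\bm\Xi_t$ stack the matrices $\Xi_i$, $i\in I_t$, and let $H_t=\bm\Xi_t^\top\bm\Xi_t$. We require $H_t\preceq H$.

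Set $b_0=0$ and $\tau_t=(1+t/T)/8$. For $t=1,\dots,T$, with $\tau=\tau_{t-1}$ and fresh randomness:
\begin{enumerate}[label=\roman*.,leftmargin=*]
\item Draw $(\zeta_i)_{i\in I_t}\sim N(0,I-\tau\bm\Xi_tH^{-1}\bm\Xi_t^\top)$, where each $\zeta_i\in\R^k$.
\item Independently for $i\in I_t$, draw a label $S_i'$, equal to $s$ with probability $r_s(\Xi_ib_{t-1}+\zeta_i+e_{S_i}-\tfrac12\one)$.
\item Set $b_t=b_{t-1}+\tau H^{-1}\sum_{i\in I_t}\Xi_i^\top\{e_{S_i}-e_{S'_i}-\varrho(\Xi_ib_{t-1})\}+N\{0,H^{-1}/(8T)\}$.
\end{enumerate}
\textbf{Output:} $b=b_T+N(0,\tfrac34H^{-1})$.
\end{algorithm}

The update resembles stochastic gradient ascent, with simulated labels in place of fitted probabilities. Steps i and ii are arranged so that, apart from $\varrho$, it maps $N(\beta,\tau_{t-1}H^{-1})$ exactly to $N(\beta,\tau_tH^{-1})$, whatever $\beta$ is. The noise in step iii prevents the iterates from being confined to a lattice. The term $\varrho$ pulls back iterates with extreme fitted values.

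\subsection{Unbiased weights and efficient fusion}\label{sec:fusion}

Let $L$ be the leverage bound in Condition~\ref{cond:shift} below, and set
\[
\omega=\{n/(L\log^2n)\}^{1/8},\qquad T=\lceil\omega\log n\rceil,\qquad m=\lfloor n/(\omega T)\rfloor .
\]
Reserve four folds of $mT$ observations each, and let the fifth fold hold the rest. Write $\Pn^{(j)}$ for the mean over fold $j$. Let $\hat f$ be an estimate of $f$ from separate data.
\begin{enumerate}[label=\arabic*.,leftmargin=*]
\item Split fold 1 into $T$ batches of size $m$. Run Algorithm~\ref{alg:gauss} with $H=2H_1$, and form $\hat w$ by \eqref{eq:w}.
\item Run the algorithm in the same way on fold 2 to obtain $b'$. Let $\hat\theta(z)$ be the projection of $\Xi(z)b'$ onto the ball of radius $B$, and put $\hat r=r(\hat\theta)$ and $\hat\Omega=\Omega(\hat\theta)$.
\item On fold 3, compute the target fraction $\hat\varpi$ and the target mean $\tilde\phi$ of $\hat f$. Put $\hat F=(\hat f-\tilde\phi)/\hat\varpi$.
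\item Put $\hat\gamma=(\Pn^{(4)}\Xi^\top\hat\Omega\Xi)^{-1}\Pn^{(4)}\Xi^\top\hat\Omega\one\hat F$, $\hat h=\hat F\one-\Xi\hat\gamma$ and $\hat g=\hat h-(\hat r^\top\hat h)\one$.
\item With $\hat D=\ind(S=0)\hat F+\hat g^\top\{e_S-\ind(S=0)\hat w\}$, report
\[
\hat\phi=\tilde\phi+\Pn^{(5)}\hat D,\qquad \hat V=\Pn^{(5)}\hat D^2 .
\]
\end{enumerate}
If a step is undefined, the output is arbitrary. Under the conditions below, this has probability tending to zero.

\section{Theoretical guarantees}\label{sec:theory}

We use two conditions, which Appendix~\ref{app:reg} verifies in concrete settings.

\begin{cond}\label{cond:shift}
(a) (Alignment and overlap) For some $\beta\in\R^p$ and a known constant $B$, we have $\sup_z|\Xi(z)\beta|\le B$ and $\sup_z|\theta(z)-\Xi(z)\beta|=o(n^{-1/2})$.

(b) (Leverage) The matrix $G=E[\Xi^\top\Xi]$ is invertible, and $\sup_z\mathrm{tr}\{\Xi(z)G^{-1}\Xi(z)^\top\}\le L$ for a known $L=L_n$.
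\end{cond}

\begin{cond}[Target-only estimation]\label{cond:target}
The estimate $\hat f$ is independent of the sample, and $f$ and $\hat f$ are bounded by a constant. Moreover $\|\hat f-f\|=o_p(1)$, $E[\hat f(Z)-f(Z)\mid S=0,\hat f]=o_p(n^{-1/2})$, and $\Vt$ is bounded away from zero.
\end{cond}

The trace in Condition~\ref{cond:shift}(b) has mean $p$. By leverage of order $p$ we mean that $L=O(p)$.

\begin{theorem}\label{thm:main}
Under Conditions~\ref{cond:shift} and~\ref{cond:target}, if $L=o(n/\log^2n)$, then
\[
\hat\phi-\phi=\Pn_nD+o_p(n^{-1/2}),\qquad \hat V/V\to_p1,\qquad (n/\hat V)^{1/2}(\hat\phi-\phi)\to_d N(0,1).
\]
Here $V\le\Ve\le\Vt$, with $V=\Ve$ if $U$ takes finitely many values and each row of $\Xi$ contains all their indicators.
\end{theorem}

\begin{remark}[Negative transfer]
The theorem holds along every sequence of laws satisfying the conditions, and places no sparsity restriction on $\beta$. With leverage of order $p$, the protection against negative transfer claimed for overparameterized models can thus be secured up to $p=o(n/\log^2n)$.
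\end{remark}

We next show that $p$ cannot be much larger. Take one source, a binary outcome and $X\in\{1,\dots,J\}$. Give the source its own log-odds shift $\beta_{x,a}$ in every stratum and arm, subject to equal average shifts in the two arms:
\begin{equation}\label{eq:example}
\beta_1^\top\xi_1(z)=\beta_{x,a}\,y,\qquad \sum_x\beta_{x,1}=\sum_x\beta_{x,0}.
\end{equation}
Together with the indicators of $(x,a)$, this gives a dictionary with $p=4J-1$.

\begin{theorem}\label{thm:lower}
Fix $\varpi,\delta\in(0,1)$ and suppose $p\log n/n\to\infty$. There are families $\mathcal P_n$ in model \eqref{eq:example}, with target fraction $\varpi$, that have the following properties for large $n$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item They satisfy Conditions~\ref{cond:shift} and~\ref{cond:target} with $L=O(p)$. Uniformly over $\mathcal P_n$, we have $\Vt\to1/\varpi$ and $\Ve\le\cosh^2(\delta/2)$.
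\item For every bounded continuous loss $\mathcal L\ge0$ that is symmetric and nondecreasing on $[0,\infty)$,
\[
\liminf_{n\to\infty}\ \inf_{\check\phi}\ \sup_{P\in\mathcal P_n}E_P\,\mathcal L\{n^{1/2}(\check\phi-\phi)\}\ \ge\ E\,\mathcal L\{N(0,1/\varpi)\}.
\]
The infimum is over all estimators based on the pooled data, including randomized ones.
\end{enumerate}
\end{theorem}

For small $\delta$, the efficiency bound in (a) promises a variance reduction by a factor of nearly $1/\varpi$. By (b), the target-only estimator is nevertheless asymptotically minimax. The theorem concerns one basis, and other bases may permit gains at larger $p$.

Theorem~\ref{thm:main} rests on the following finite-sample result for a fixed design.

\begin{theorem}\label{thm:gauss}
Let $\Xi_1,\dots,\Xi_N$ be arbitrary fixed $k\times p$ matrices, partitioned into $T$ batches. Let the labels be independent, with $P(S_i=s)=r_s(\Xi_i\beta)$. Suppose that, for all $i$ and $t$,
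\[
|\Xi_i\beta|\le B,\qquad H/4\preceq H_t\preceq H,\qquad \Xi_iH^{-1}\Xi_i^\top\preceq I/(4T).
\]
Then, for constants $c,C>0$ depending only on $k$ and $B$, the output of Algorithm~\ref{alg:gauss} satisfies
\[
\TV\{\mathrm{law}(b),\,N(\beta,H^{-1})\}\le CNe^{-cT}.
\]
\end{theorem}

The same construction applies outside data fusion.

\begin{corollary}[Logistic regression]\label{cor:logit}
Let $Z$ be arbitrary, let $\Xi(z)$ be any $k\times p$ matrix, and suppose $P(S=s\mid z)=r_s\{\Xi(z)\beta\}$. Assume Condition~\ref{cond:shift} with $L=o(n/\log^2n)$, and let $\mathcal I=E[\Xi^\top\Omega\Xi]$. For every sequence of nonzero $\lambda\in\R^p$, there is an estimator $\hat\psi$ such that
\[
n^{1/2}(\hat\psi-\lambda^\top\beta)/(\lambda^\top\mathcal I^{-1}\lambda)^{1/2}\to_dN(0,1).
\]
\end{corollary}

\begin{remark}[Federated computation]
Every step combines individuals only through sums, which sites can form locally. This includes step i of Algorithm~\ref{alg:gauss}. In coordinates where $H=I$, take $\zeta=\varepsilon-\bm\Xi_tM\bm\Xi_t^\top\varepsilon$, with $\varepsilon$ standard normal and $M=\{I-(I-\tau H_t)^{1/2}\}H_t^{-1}$. The procedure uses $O(T)$ rounds, compared with two for ECO-ATE. We make no formal privacy claim and have not studied its performance in small samples.
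\end{remark}

\section*{Appendix}
\begin{appendices}

\section{Proof to Theorem~\ref{thm:gauss}}

Replacing $\Xi_i$ by $\Xi_iH^{-1/2}$ and $(\beta,b_t)$ by $(H^{1/2}\beta,H^{1/2}b_t)$, we may assume $H=I$. We first show that an update without $\varrho$ preserves Gaussian laws centered at $\beta$. We then show that the full update is a contraction.

In both lemmas we fix a batch $t$ and write $\bm\Xi=\bm\Xi_t$, $\tau=\tau_{t-1}\in[1/8,1/4]$ and $\sigma^2=1/(8T)$. The update from a state $b$ is
\begin{equation}\label{eq:update}
b^+=b+\tau\sum_{i\in I_t}\Xi_i^\top\{e_{S_i}-e_{S_i'}-\varrho(\Xi_ib)\}+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_p).
\end{equation}

\begin{lemma}\label{lem:inv}
Omit $\varrho$ from \eqref{eq:update}. If $b\sim N(\beta,\tau I)$ is independent of the labels in the batch, then $b^+\sim N\{\beta,(\tau+\sigma^2)I\}$.
\end{lemma}

\begin{proof}
Let $x=\bm\Xi b+\zeta$. Then $x\sim N(\bm\Xi\beta,I)$ and $\mathrm{Cov}(b,x)=\tau\bm\Xi^\top$. Hence $b-\tau\bm\Xi^\top x$ is independent of $x$ and the labels.

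The pairs $(x_i,S_i)$ are independent. With $\theta_i=\Xi_i\beta$, the joint density of $(x_i+e_{S_i},S_i)$ at $(y,s)$ is proportional to
\[
\exp\{-\tfrac12|y-e_s-\theta_i|^2+e_s^\top\theta_i\}
=\exp\{-\tfrac12|y-\theta_i|^2\}\,\exp\{e_s^\top(y-\tfrac12\one)\}.
\]
So, given $x_i+e_{S_i}=y$, the label $S_i$ has probabilities $r_s(y-\one/2)$, which do not involve $\beta$. The label $S_i'$ is a new draw from this conditional law.

It follows that $x_i'=x_i+e_{S_i}-e_{S_i'}$ has the same law as $x_i$, independently over $i$. The vector $x'$ is also independent of $b-\tau\bm\Xi^\top x$. Therefore
\[
b^+-\sigma\varepsilon=(b-\tau\bm\Xi^\top x)+\tau\bm\Xi^\top x'
\]
has the same law as $b$.
\end{proof}

\begin{lemma}\label{lem:contract}
Let $K\varphi(b)=E\varphi(b^+)$, where the expectation is over the labels of the batch and all randomness in \eqref{eq:update}. There is $\rho<1$, depending only on $k$ and $B$, such that $\Lip(K\varphi)\le\rho\Lip(\varphi)$ for every Lipschitz function $\varphi$.
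\end{lemma}

\begin{proof}
By mollification we may assume that $\varphi$ is smooth with $|\nabla\varphi|\le1$. We bound the derivative of $K\varphi$ along a line with unit direction $v$. On that line, each $\varrho(\Xi_ib)$ is Lipschitz and is differentiable outside a finite set. Let $J_i$ be the Jacobian of $\varrho$ at $\Xi_ib$, taken to be zero on the closed ball of radius $B+1$. It is symmetric with $0\preceq J_i\preceq I$, and $J_i\succeq I/2$ when $|\Xi_ib|\ge2(B+1)$. Put $v_i=\Xi_iv$.

\emph{Step 1: the derivative.} Condition on $(S_i,\zeta_i)_{i\in I_t}$. Let $q_{is}=P(S_i'=s)$, and let $\bar q_i$ and $\Omega_i$ be the mean and covariance of $e_{S_i'}$. The derivative of $q_{is}$ in direction $v$ is $\dot q_{is}=q_{is}(e_s-\bar q_i)^\top v_i$. Thus
\begin{equation}\label{eq:q}
\sum_{s=0}^k\dot q_{is}=0,\qquad \sum_{s=0}^k\dot q_{is}e_s=\Omega_iv_i,\qquad \Big(\sum_{s=0}^k|\dot q_{is}|\Big)^2\le v_i^\top\Omega_iv_i ,
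\end{equation}
the last by the Cauchy--Schwarz inequality. Replacing $S_i'$ by $s$ moves $b^+$ by $\Delta_{is}=\tau\Xi_i^\top(e_{S_i'}-e_s)$. The product rule and the first identity in \eqref{eq:q} give the derivative
\[
E\Big[\nabla\varphi(b^+)^\top\Big(v-\tau\sum_i\Xi_i^\top J_iv_i\Big)\Big]+\sum_{i,s}\dot q_{is}\,E\big[\varphi(b^++\Delta_{is})-\varphi(b^+)\big].
\]
Write each difference as $\int_0^1\nabla\varphi(b^++a\Delta_{is})^\top\Delta_{is}\,da$. Given the simulated labels, absorb the shift $a\Delta_{is}$ into $\sigma\varepsilon$ by a Gaussian change of measure. The expected difference becomes $E[\nabla\varphi(b^+)^\top\Delta_{is}R_{is}]$, where
\[
R_{is}=\int_0^1\exp\Big(\frac{a\Delta_{is}^\top\varepsilon}{\sigma}-\frac{a^2|\Delta_{is}|^2}{2\sigma^2}\Big)da .
\]
Hence the derivative equals $E[\nabla\varphi(b^+)^\top Q]$, with
\[
Q=v+\tau\sum_i\Xi_i^\top(m_i-J_iv_i),\qquad m_i=\sum_s\dot q_{is}(e_{S_i'}-e_s)R_{is}.
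\]

\emph{Step 2: the size of $Q$.} We have $|\Delta_{is}|^2\le2\tau^2/(4T)\le\sigma^2/4$. Given the simulated labels, $R_{is}$ therefore has mean one and second moment at most $e^{1/4}$. By \eqref{eq:q} and Minkowski's inequality,
\[
Em_i=-\Omega_iv_i,\qquad E|m_i|^2\le2e^{1/4}v_i^\top\Omega_iv_i\le3v_i^\top\Omega_iv_i .
\]
Consequently $E|m_i-J_iv_i|^2\le6v_i^\top(\Omega_i+J_i)v_i$. Since $\bm\Xi$ has operator norm at most one,
\[
E|Q|^2\le1-(2\tau-6\tau^2)\sum_iv_i^\top(\Omega_i+J_i)v_i\le1-\frac1{16}\sum_iv_i^\top(\Omega_i+J_i)v_i .
\]

\emph{Step 3: averaging.} Now average over $(S_i,\zeta_i)_{i\in I_t}$. If $|\Xi_ib|\ge2(B+1)$, then $J_i\succeq I/2$. Otherwise, note that $|\zeta_i|^2\le2k$ with probability at least $1/2$, and on that event $\Omega_i$ is $\Omega$ evaluated in a fixed bounded set. In both cases $E\Omega_i+J_i\succeq c_1I$, for some $c_1=c_1(k,B)\in(0,1)$. Finally, $\sum_i|v_i|^2=v^\top H_tv\ge1/4$. So $E|Q|^2\le1-c_1/64$, and the Cauchy--Schwarz inequality gives the lemma with $\rho=(1-c_1/64)^{1/2}$.
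\end{proof}

To prove the theorem, let $b^*$ be the output of the algorithm started from an independent $b_0^*\sim N(\beta,I/8)$. Let $b^{**}$ be the output from the same start and the same randomness, with $\varrho$ omitted. By Lemma~\ref{lem:inv}, the latter chain has law $N(\beta,\tau_tI)$ after $t$ steps. Since $\tau_T=1/4$, we get $b^{**}\sim N(\beta,I)$.

These two chains agree unless $|\Xi_i(b^{**}_{t-1}-\beta)|>1$ for some $t$ and some $i\in I_t$. Each such vector is a centered Gaussian in $\R^k$ with covariance at most $I/(16T)$. Hence
\[
P(b^*\neq b^{**})\le2kNe^{-8T/k}.
\]

For a Borel set $\mathcal A$, the function $\varphi(x)=P\{x+N(0,3I/4)\in\mathcal A\}$ is $1$-Lipschitz. The batches are independent, so $T$ applications of Lemma~\ref{lem:contract} give
\[
|P(b\in\mathcal A)-P(b^*\in\mathcal A)|\le\rho^TE|b_0^*|\le\rho^T(|\beta|+p^{1/2}).
\]
Since $H_1\succeq I/4$, we have $|\beta|^2\le4NB^2$ and $p\le kN$. Adding the last two displays completes the proof. \qed

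\section{Proofs to Theorem~\ref{thm:main} and Corollary~\ref{cor:logit}}

Constants below depend only on $k$ and the bounds in the conditions. The law of the estimator is unchanged by a linear change of coordinates, so we take $G=I$. For every $\R^k$-valued function $a(z)$ and every $v\in\R^p$,
\begin{equation}\label{eq:basic}
|E[\Xi^\top a]|\le\|a\|,\qquad \|\Xi v\|=|v|,\qquad \sum_s|\Xi_s(z)|^2\le L .
\end{equation}
The tuning gives $\omega\to\infty$, $\omega\le n^{1/8}$ and $mT\sim n/\omega$, together with
\begin{equation}\label{eq:rates}
T/\log n\to\infty,\qquad LT/m\sim\omega^{-5},\qquad nL/m^2\sim\omega^{-4}.
\end{equation}
In Steps 1--4 we assume that $\theta=\Xi\beta$ exactly.

\medskip\noindent\emph{Step 1: replacing the preliminary estimates by Gaussian vectors.}
We use the matrix Chernoff inequality \citep[Theorem 1.1]{tropp2012}. Consider a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $L$, whose expectation is $mI$. Its spectrum lies in $[3m/4,5m/4]$ except with probability at most $2p\exp(-cm/L)$.

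By \eqref{eq:rates}, this holds for every batch with probability tending to one. On that event, $H=2H_1$ satisfies $H/4\preceq H_t\preceq H$ and $H^{-1}\preceq I/m$. Also $\Xi_iH^{-1}\Xi_i^\top\preceq(L/m)I\preceq I/(4T)$ for large $n$. Theorem~\ref{thm:gauss} applies given the $Z_i$ in the fold, with error at most $Cne^{-cT}\to0$.

Folds 1 and 2 enter the estimator only through their outputs and their matrices $H$. We may therefore treat $b$ and $b'$, given those matrices, as independent Gaussian vectors with mean $\beta$ and covariances at most $I/m$, the covariance of $b$ being $H^{-1}$. They are independent of the other folds.

\medskip\noindent\emph{Step 2: the error in $\hat g$.}
Let $\bar\phi=E[\hat f(Z)\mid S=0,\hat f]$. Both $\hat\varpi-\varpi$ and $\tilde\phi-\bar\phi$ are $O_p\{(\omega/n)^{1/2}\}$, and $\varpi$ is bounded below. Thus $\|\hat F-F\|=o_p(1)$. Let $P[\cdot]$ denote integration over a new observation. Then
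\begin{equation}\label{eq:first}
\tilde\phi+P[\ind(S=0)\hat F]=\bar\phi+(1-\varpi/\hat\varpi)(\tilde\phi-\bar\phi)=\phi+o_p(n^{-1/2}).
\end{equation}

Define $\tilde\gamma,\tilde h,\tilde g$ as $\gamma,h,g$, with $\hat F$ in place of $F$. Since $cI\preceq\Omega\preceq I$, we have $\|\tilde h\|=O_p(1)$ and $\|\tilde g-g\|=o_p(1)$. Because $(\Omega\tilde h)_s=r_s\tilde g_s$, the normal equations read
\begin{equation}\label{eq:normal}
P[\Xi^\top\Omega\tilde h]=\sum_sP[r_s\tilde g_s\Xi_s^\top]=0 .
\end{equation}

For every $z$, $E|\hat\theta(z)-\theta(z)|^2\le E|\Xi(z)(b'-\beta)|^2\le L/m$. As $b'$ is independent of $\tilde h$, Fubini's theorem gives
\begin{equation}\label{eq:product}
P[\,|\hat\theta-\theta|^2|\tilde h|^2\,]=O_p(L/m).
\end{equation}
Next,
\[
\hat\gamma-\tilde\gamma=(\Pn^{(4)}\Xi^\top\hat\Omega\Xi)^{-1}\Pn^{(4)}\Xi^\top\hat\Omega\tilde h .
\]
The inverse has norm $O_p(1)$, by $\hat\Omega\succeq cI$ and the matrix Chernoff inequality. Given folds 2 and 3 and $\hat f$, the second factor has mean $P[\Xi^\top(\hat\Omega-\Omega)\tilde h]$. The squared norm of this mean is $O_p(L/m)$, by \eqref{eq:basic} and \eqref{eq:product}. The trace of its covariance is at most $L\|\tilde h\|^2/(mT)$. Hence $\|\hat h-\tilde h\|^2=O_p(L/m)$. Since
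\[
\hat g-\tilde g=(I-\one\hat r^\top)(\hat h-\tilde h)-\one(\hat r-r)^\top\tilde h,
\]
another use of \eqref{eq:product} gives $\|\hat g-\tilde g\|^2=O_p(L/m)$.

\medskip\noindent\emph{Step 3: the remainder.}
Write $E_b$ for expectation over $b$ alone. We have $\hat w_s=e^{\theta_s}\Lambda_s$, where
\[
\Lambda_s=\exp\{\Xi_s(b-\beta)-\tfrac12\Xi_sH^{-1}\Xi_s^\top\}.
\]
For every $z$, $E_b\Lambda_s=1$ and $E_b(\Lambda_s-1)^2\le e^{L/m}-1$. Together with Step 2, this gives
\begin{equation}\label{eq:gL}
E_b\sum_s\|\hat g_s\Lambda_s-\tilde g_s\|^2=O_p(L/m).
\end{equation}
Since $r_0e^{\theta_s}=r_s$, the mean of the augmentation over a new observation is
\[
\mathcal R(b)=P[\hat g^\top\{e_S-\ind(S=0)\hat w\}]=\sum_sP[r_s\hat g_s(1-\Lambda_s)] .
\]
Therefore $E_b\mathcal R(b)=0$ exactly. By \eqref{eq:normal},
\begin{equation}\label{eq:grad}
\nabla\mathcal R(b)=\sum_sP[r_s(\tilde g_s-\hat g_s\Lambda_s)\Xi_s^\top].
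\end{equation}
The Gaussian Poincar\'e inequality bounds the variance of $\mathcal R(b)$ by $\|H^{-1}\|_{\mathrm{op}}E_b|\nabla\mathcal R(b)|^2$. By \eqref{eq:basic}, \eqref{eq:gL} and \eqref{eq:rates},
\[
E_b\mathcal R(b)^2\le m^{-1}E_b|\nabla\mathcal R(b)|^2=O_p(L/m^2)=o_p(1/n).
\]
Combining this with \eqref{eq:first} gives $\tilde\phi+P[\hat D]=\phi+o_p(n^{-1/2})$.

\medskip\noindent\emph{Step 4: asymptotic linearity.}
Equations \eqref{eq:linear} and \eqref{eq:gL} and Step 2 imply $\|\hat D-D\|=o_p(1)$. Fold 5 is independent of $\hat D$ and has $\{1-o(1)\}n$ observations. Chebyshev's inequality yields
\[
\hat\phi-\phi=\Pn^{(5)}D+o_p(n^{-1/2})=\Pn_nD+o_p(n^{-1/2}).
\]

\medskip\noindent\emph{Step 5: approximation error.}
In general, let $P'$ have the same law of $Z$ as $P$, and site probabilities $r_s(\Xi\beta)$. Then $dP'/dP=1+o(n^{-1/2})$ uniformly, so the $n$-fold products are at total variation distance $o(1)$.

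Steps 1--4 use $f$ only through Condition~\ref{cond:target}, and $\phi$ only as the target mean of $f$. They therefore apply under $P'$ with the same $f$, with $\phi'=E_{P'}[f\mid S=0]=\phi+o(n^{-1/2})$, and with the corresponding function $D'$ from \eqref{eq:D}. Subtracting the two sets of normal equations and using \eqref{eq:basic} gives $|\gamma-\gamma'|=o(1)$. Hence $\|D-D'\|=o(1)$. Moreover $P[D']=(P-P')[D']=o(n^{-1/2})$. So $\Pn_n(D-D')=o_p(n^{-1/2})$, and both conclusions of Step 4 hold under $P$.

\medskip\noindent\emph{Step 6: normality.}
By \eqref{eq:D} and \eqref{eq:order}, $c\Vt\le\|r_0F\|^2\le V\le\Vt\le C$. Also $|\gamma|\le C$, so $|D|\le CL^{1/2}=o(n^{1/2})$ and Lindeberg's condition holds. Finally, $\Var(\Pn^{(5)}D^2)\le CL/n\to0$ and $\Pn^{(5)}(\hat D-D)^2=o_p(1)$. Thus $\hat V/V\to_p1$, which completes the proof of Theorem~\ref{thm:main}. \qed

\medskip\noindent\emph{Proof to Corollary~\ref{cor:logit}.}
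Take $G=I$ and scale $\lambda$ to have norm one. Redefine
\[
\tilde\gamma=\mathcal I^{-1}\lambda,\qquad \hat\gamma=(\Pn^{(4)}\Xi^\top\hat\Omega\Xi)^{-1}\lambda,\qquad \tilde h=\Xi\tilde\gamma,\qquad \hat h=\Xi\hat\gamma ,
\]
and form $\tilde g$ and $\hat g$ as before. Let
\[
\hat\psi=\lambda^\top b+\Pn^{(5)}\hat g^\top\{e_S-\ind(S=0)\hat w\}.
\]
Now \eqref{eq:normal} holds with $\lambda$ in place of $0$, and
\[
\hat\gamma-\tilde\gamma=(\Pn^{(4)}\Xi^\top\hat\Omega\Xi)^{-1}(\lambda-\Pn^{(4)}\Xi^\top\hat\Omega\tilde h).
\]
The bounds of Step 2 again give $\|\hat g-\tilde g\|^2=O_p(L/m)$. The remainder becomes $\lambda^\top(b-\beta)+\mathcal R(b)$. It has mean zero, and its gradient is the right side of \eqref{eq:grad}. By Steps 3 and 4,
\[
\hat\psi-\lambda^\top\beta=\Pn_n\tilde h^\top(e_S-r)+o_p(n^{-1/2}).
\]
The summands are bounded by $CL^{1/2}$ and have variance $\lambda^\top\mathcal I^{-1}\lambda\asymp1$. Lindeberg's theorem finishes the proof. \qed

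\section{Proof to Theorem~\ref{thm:lower}}

Let $X$, $A$ and $S$ be independent, with $X$ uniform, $P(A=1)=1/2$ and $P(S=0)=\varpi$. Number the cells $(x,a)$ by $j=1,\dots,2J$. Put $Y^*=Y$ if $A=1$ and $Y^*=1-Y$ if $A=0$. In cell $j$, let
\[
P(Y^*=1\mid j,S=0)=\expit(t),\qquad P(Y^*=1\mid j,S=1)=\expit(\eta_j).
\]
Then $\beta_{x,a}=(2a-1)(\eta_j-t)$, and \eqref{eq:example} says that the $\eta_j$ average to $t$. Let $\mathcal P_n$ consist of these laws with
\[
|t|\le n^{-1/2}\log n,\qquad \max_j|\eta_j|\le\delta,\qquad \frac1{2J}\sum_j\eta_j=t .
\]

\medskip\noindent\emph{Part (a).}
The function $\theta$ is bounded and lies in the span of the dictionary. Each value of $Z$ has probability at least $c/J$, so $L=O(J)$. Also $f=2Y^*-1$ is known, so we may take $\hat f=f$. We have $\phi=2\expit(t)-1$ and $\Vt=4v(t)/\varpi\to1/\varpi$, where $v(x)=\expit'(x)=\{4\cosh^2(x/2)\}^{-1}$.

The average over cells of the source log odds of $Y^*$ minus the target log odds vanishes throughout model \eqref{eq:example}. Its gradient is
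\[
\Gamma=\frac{\ind(S=1)\{Y^*-\expit(\eta_j)\}}{(1-\varpi)v(\eta_j)}-\frac{\ind(S=0)\{Y^*-\expit(t)\}}{\varpi v(t)},
\]
where $j$ is the cell of the observation. Hence $\Dt+2(1-\varpi)v(t)\Gamma$ is a gradient of $\phi$. Computing its variance,
\[
\Ve\le4\varpi v(t)+4(1-\varpi)v(t)^2\frac1{2J}\sum_j\frac1{v(\eta_j)}\le\cosh^2(\delta/2).
\]

\medskip\noindent\emph{Part (b).}
For each $t$, we construct a prior on $\eta$ under which the source data carry asymptotically no information about $t$.

\emph{The priors.} Let $a=\expit(\delta/2)-1/2$. Let $q$ be the largest odd integer with $2q(e/a)^q\le n^{1/8}$, so that $q\asymp\log n$. Put $x_l=1/2+a(2l/q-1)$ for $l=0,\dots,q$. For odd $q$,
\[
\logit^{(q)}(x)=(q-1)!\,\{x^{-q}+(1-x)^{-q}\}\ge(q-1)! .
\]
The mean value theorem for finite differences therefore gives
\[
d_q:=\sum_{l=0}^q(-1)^{q-l}\binom ql\logit(x_l)\ \ge\ (2a/q)^q(q-1)!\ \ge\ (2a/e)^q/q .
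\]
Let $\nu_t$ put mass
\[
\frac1{q+1}+\frac{2t}{d_q}(-1)^{q-l}\binom ql
\]
at $\logit(x_l)\in[-\delta/2,\delta/2]$. The absolute values of the second terms sum to at most $n^{-3/8}\log n$. So $\nu_t$ is a probability measure for large $n$, and $\TV(\nu_t,\nu_0)\le n^{-3/8}\log n$. By symmetry of the nodes, $\nu_t$ has mean $2t$. Under $\nu_t$, the moments of $\expit(\eta)$ of order below $q$ do not depend on $t$.

Draw $\eta_1,\dots,\eta_J$ independently from $\nu_t$. Put $M_t=J^{-1}\sum_{j\le J}\eta_j-2t$, and set $\eta_j=-M_t$ for $j>J$. The $\eta_j$ then average to $t$, and for large $n$ every draw lies in $\mathcal P_n$.

\emph{Cell sizes.} The probability that some cell has $q$ or more observations is at most
\[
2J\binom nq(2J)^{-q}\le ne^q\Big(\frac{n}{2Jq}\Big)^{q-1}.
\]
This tends to zero, because $n/(Jq)\to0$ and $q\asymp\log n$. Condition on values of $(X_i,A_i,S_i)_{i\le n}$ for which every cell has fewer than $q$ observations.

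\emph{A coupling.} In a cell $j\le J$, the probability of any sequence of source outcomes is a polynomial in $\expit(\eta_j)$ of degree below $q$. These outcomes therefore have the same law under $\nu_t$ and $\nu_0$. Draw them once. Then draw $(\eta_j^t,\eta_j^0)$ from a maximal coupling of the two posteriors, independently over $j$.

The expected total variation distance between the posteriors equals the distance between the two joint laws, which is $\TV(\nu_t,\nu_0)$. Thus $P(\eta_j^t\ne\eta_j^0)\le n^{-3/8}\log n$. The difference $M_t-M_0$ is an average of $J$ independent centered terms, so
\[
E(M_t-M_0)^2\le\delta^2n^{-3/8}(\log n)/J=o(1/n).
\]

The source outcomes in the cells $j>J$ are at most $n$ Bernoulli variables, with log odds $-M_t$ under one prior and $-M_0$ under the other. By Pinsker's inequality, they can be coupled to agree except with probability $n^{1/2}|M_t-M_0|$. Hence the mixture law of all source outcomes is within $o(1)$ in total variation of its value at $t=0$. This is uniform in $t$ and in the conditioning values.

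\emph{Conclusion.} Given $t$ and the conditioning values, the target outcomes are independent of the source outcomes. Take any estimator, and replace the source outcomes by a draw from the mixture at $t=0$. This changes its risk, averaged over the prior for $\eta$, by $o(1)$ uniformly in $t$.

The result is a randomized estimator of $2\expit(t)-1$ from a $\mathrm{Binomial}(n,\varpi)$ number of $\mathrm{Bernoulli}\{\expit(t)\}$ observations. This is a smooth one-parameter model with information $\varpi/4$ at $t=0$, where the estimand has derivative $1/2$. The local asymptotic minimax theorem \citep[Theorem 8.11]{vdv1998} bounds the limiting maximum risk below by $E\mathcal L\{N(0,1/\varpi)\}$. \qed

\section{Regularity conditions}\label{app:reg}

We verify Condition~\ref{cond:shift} in two settings. In both, suppose that $|\theta|\le B-1$, that the coordinates of $\xi_s$ are uniformly bounded, and that $E\{\Var(\xi_s\mid U)\}\succeq cI$. Let $p_\xi$ be the total dimension of the bases $\xi_s$.
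\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{Discrete covariates.} Suppose $U$ takes $J$ values, each with probability at least $c/J$. Use their indicators to represent $\alpha_s$. Then $\theta=\Xi\beta$ exactly.
\item \emph{Continuous covariates.} Suppose $U$ has a density on $[0,1]^d\times\{0,1\}$ that is bounded above and away from zero. Suppose also that each $\alpha_s(\cdot,a)$ lies in a fixed H\"older ball of order $\kappa>d/2$. In each arm, use piecewise polynomials of degree $\lceil\kappa\rceil-1$ on $J\asymp n^\nu$ equal cubes, where $d/(2\kappa)<\nu<1$. The approximation error is $O(J^{-\kappa/d})=o(n^{-1/2})$.
\end{enumerate}

In either case, the functions of $u$ have leverage $O(J)$. Projection onto them acts within cells and is bounded in the supremum norm. The residual of $\xi_s$ from this projection therefore has squared length $O(p_\xi)$, and its Gram matrix is at least $E\{\Var(\xi_s\mid U)\}\succeq cI$. Leverage adds over orthogonal subspaces, so we may take $L=O(J+p_\xi)=O(p)$. The growth condition of Theorem~\ref{thm:main} becomes $J+p_\xi=o(n/\log^2n)$ in case (a), and $p_\xi=o(n/\log^2n)$ in case (b).

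Condition~\ref{cond:target} concerns only the target site. Form $\hat f$ from estimates $\hat\mu$ and $\hat\pi$ fitted on held-out data. Then
\[
E[\hat f-f\mid S=0,\hat f]=\sum_{a=0}^1(2a-1)\,E\Big[\frac{(\hat\pi-\pi)(\hat\mu-\mu)}{\hat\pi}(a,X)\ \Big|\ S=0,\hat f\Big].
\]
Suppose that $Y$ and $\hat\mu$ are bounded, and that $\pi$, $\hat\pi$ and $\Vt$ are bounded away from zero. The condition then holds if both estimates are $L^2$-consistent and $\|\hat\mu-\mu\|\,\|\hat\pi-\pi\|=o_p(n^{-1/2})$. In a randomized target study with known $\pi$, any bounded consistent $\hat\mu$ suffices.

\end{appendices}

\end{document}
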